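# Beyond Logarithmic Efficiency in Black-box Simulation of Distribution Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a tail probability $p=\mathbb P(L(X)\ge u)$ when the loss $L$ and the density of $X\in\mathbb R^d$ can only be evaluated pointwise. Deo and Murthy showed that an Importance Sampling (IS) transformation which ignores the model needs $p^{-o(1)}$ samples under regular variation and homogeneity assumptions. We improve this guarantee in three ways.

First, we determine the best variance attainable by such transformations, up to logarithmic factors, and attain it with one parameter-free sampler. This gives a necessary and sufficient condition for logarithmic efficiency. Second, for all monotone or convex losses under a broad class of light- and heavy-tailed laws, the same sampler needs $(\log 1/p)^{d+o(1)}$ samples, and the exponent $d$ is optimal among these transformations. Third, when the dominating points are nondegenerate, a pilot run yields an unbiased black-box estimator with vanishing relative error at total cost $(\log\log 1/p)^{O(1)}$. For Gaussian inputs this covers every convex piecewise affine loss and, for almost every covariance matrix, every ReLU network.

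## 1. Introduction

Losses in operations and risk management are often computed by a linear program, an integer program or a neural network. Such a loss is easy to evaluate, but the geometry of its tail event is hard to analyze. Plain Monte Carlo needs on the order of $1/p$ evaluations to estimate $p=\mathbb P(L(X)\ge u)$ to a fixed relative precision. We ask how far this cost can be reduced without opening the black box. Throughout, the dimension $d$ is fixed and $t=\log(1/p)$.

### 1.1. Available guarantees and their limitations

Deo and Murthy (2021) sample from the law of $T_u(X)$, where the map $T_u$ stretches the coordinates of $X$ without reference to the model. Their main result, Theorem 5.1, states that the resulting estimator is *logarithmically efficient*: its second moment is $p^{2-o(1)}$. It assumes an asymptotically homogeneous loss, regularly varying marginal hazard functions, and a large deviations limit for the copula. Deo and Murthy (2023) carry the method over to optimization.

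Logarithmic efficiency permits sample sizes as large as $\exp(t/\log t)$. The theorem also leaves open which assumptions are needed, and whether another black-box method could do much better.

The stronger guarantees known to us use more information about the model. Bai et al. (2022) extract dominating points from the weights of a network, and Arief et al. (2021) certify bounds on $p$ for monotone events. Li et al. (2026) and Wang, Katsevich and Tong (2026) obtain bounded or vanishing relative error for Gaussian inputs. They require a smooth boundary and a unique dominating point whose location and curvature are supplied, and their variance bounds hold after truncation to a likely event. For convex events under log-concave laws, the integration algorithms of Lovász and Vempala (2006) apply once a suitable starting point is given.

### 1.2. The proposed approach and main contributions

Although the event has probability $e^{-t}$, the region carrying its mass typically has relative *volume* at least $t^{-d}$. A sufficiently diffuse sampler hits this region once in about $t^d$ draws. An adaptive sampler can close in on it by halving a volume $O(\log t)$ times. These observations lead to the following results.

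**1) The limit of oblivious transformations.** We identify an explicit functional $\Gamma_u$ that governs the best relative second moment of any transformation unaware of the units and origin of the inputs. One fixed sampler attains it up to logarithmic factors, for every measurable loss (Theorem 4.1). That sampler is therefore logarithmically efficient whenever any such transformation is (Corollary 4.1).

**2) Polylogarithmic cost without self-similarity.** In the framework of Deo and Murthy, the fixed sampler is logarithmically efficient in every moment and needs no tuning. For monotone and convex losses we replace that framework by a gradient bound on the log-density, and obtain relative second moment $O(t^d(\log t)^{3d})$ (Theorem 5.1). No oblivious transformation achieves a smaller exponent than $d$.

**3) Vanishing relative error at doubly logarithmic cost.** When there are finitely many nondegenerate dominating points, a pilot run reduces the total number of evaluations to $(\log\log 1/p)^{6d+3+o(1)}$ (Theorem 5.3). The points are unknown to the algorithm and may lie at nonconvex corners of the event. The variance bound involves no truncation and includes the possibility that the pilot fails. By 1), oblivious transformations cannot match this cost.

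Several ingredients are borrowed. Heavy-tailed and defensive proposals go back to Geweke (1989) and Hesterberg (1995). Samplers that serve many events at once were built, for known light-tailed laws, by Bucklew, Nitinawarat and Wierer (2004) and Glasserman and Juneja (2008). Our lower bound averages over locations and scales, as in classical invariance arguments in statistics.

The pilot is a form of nested sampling (Skilling 2006) with enlarged enclosing bodies (Mukherjee, Parkinson and Liddle 2006). Holding the event fixed while concentrating the input law appears in Cheng et al. (2023), and separate searches for separate modes appear in Kinnear and DiazDelaO (2026). Our analysis of the pilot uses maximal determinants as in Awerbuch and Kleinberg (2008), and the compression argument of Littlestone and Warmuth (1986).

The results concern dependence on rarity. Their constants grow quickly with $d$, and we make no claim about practical performance in high dimension.

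Section 2 presents the samplers and Section 3 the assumptions. Section 4 characterizes oblivious transformations, Section 5 states the variance reduction results, and Section 6 applies them to piecewise affine losses. Proofs are in the appendices.

## 2. The estimation problem and the proposed IS procedures

Products, quotients and powers of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm, $|S|$ for the volume of a set, and $\operatorname{conv}S$ for its convex hull. Positive constants $c,C$ may change from line to line. They never depend on $u$ or on the budget $b$ below.

### 2.1. A description of the problem

Let $X$ have density $f$, and let $L:\mathbb R^d\to\mathbb R$ be measurable. Put
$$A_u=\{x:L(x)\ge u\},\qquad F=f\,\mathbf 1_{A_u},\qquad p=p_u=\int F,\qquad t=\log(1/p).$$
We always assume $0<p\le e^{-3}$, and in asymptotic statements $p_u\to0$ as $u\to\infty$. The algorithms access the model only by evaluating $F$, which takes one evaluation of $L$ and one of $f$.

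### 2.2. The proposed importance sampling methods

Let $g$ be the density of the vector with coordinates $\sigma_i\exp(\sinh V_i)$. Here the $\sigma_i$ are fair signs, the $V_i$ are standard Cauchy, and all are independent. Explicitly,
$$g(x)=\prod_{i=1}^d g_1(x_i),\qquad g_1(x_i)=\frac1{2\pi|x_i|(1+v_i^2)\cosh v_i},\qquad v_i=\operatorname{arsinh}\log|x_i|.\tag{1}$$

**Algorithm 1 (fixed sampler).** Return the average of $N$ independent copies of $\zeta_1=F(Z)/g(Z)$, where $Z\sim g$.

The second sampler has an integer budget $b$. A *window* is a box
$$\prod_{i=1}^d\big[(j_i-1)2^{h_i},\,(j_i+1)2^{h_i}\big]$$
with integers $|j_i|,|h_i|\le b$. There are $(2b+1)^{2d}$ windows.

**Algorithm 2 (sampler with a pilot run).**

**Step 1. Shrink each window.** For each window $W$, set $K_{W,0}=W$ and $\nu_k=2^{-k}|W|$. For $k=1,\dots,b$, do the following.

- (a) Draw $n=b^{2d+4}$ independent uniform points in $K_{W,k-1}$. Label them $x_1,\dots,x_n$ in decreasing order of $F\mathbf 1_W$, breaking ties arbitrarily.
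- (b) For $j\le n$, let $D_j$ be the maximum of $|\det(x_{i_1}-x_1,\dots,x_{i_d}-x_1)|$ over $i_1,\dots,i_d\le j$. Let $M_j$ be a matrix attaining it.
- (c) Take the largest $j$ with $D_j\le d!\,b\,\nu_k$. If $D_j>0$, set $K_{W,k}=x_1+M_j[-b^2,b^2]^d$. Otherwise set $K_{W,k}=K_{W,k-1}$.

**Step 2. Form the IS density.** With $J=(b+1)(2b+1)^{2d}$, set
$$q=\frac g2+\frac1{2J}\sum_W\sum_{k=0}^b\frac{\mathbf 1_{K_{W,k}}}{|K_{W,k}|}.$$

**Step 3. Return the estimator.** Given $q$, return the average $\hat p$ of $N$ independent copies of $\zeta_2=F(Z)/q(Z)$, where $Z\sim q$.

**Proposition 2.1.** *Both algorithms are unbiased, with variances at most $\mathbb E\zeta_1^2/N$ and $\mathbb E\zeta_2^2/N$ respectively. Almost surely $\zeta_2\le2\operatorname{ess\,sup}F/g$. Algorithm 2 uses $O(b^{4d+5})+N$ evaluations of $F$, and its number of arithmetic operations is polynomial in $b$ and $N$.*

## 3. Tail modeling assumptions

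We use three alternative descriptions of the model. Each result states which one it needs.

### 3.1. Regularly varying hazard functions

Let $f_i$ be the density of $X_i$, let $\Lambda_i(x)=-\log\mathbb P(X_i>x)$, and let $Q_i$ be the left-continuous inverse of $\Lambda_i$. Write $\Lambda(x)=(\Lambda_i(x_i))_i$ and $Q(s)=(Q_i(s))_i$.

**Assumption 3.1.**

- (a) For large $u$, $A_u\cap\operatorname{supp}X\subset\mathbb R^d_+$. For some $\rho>0$, we have $n^{-\rho}L(nx_n)\to L^*(x)$ whenever $x_n\to x$ in $\mathbb R^d_+$.
- (b) Each $\Lambda_i$ is regularly varying with index $\alpha_i>0$, eventually strictly increasing, and eventually convex or concave.
- (c) The vector $Y=\Lambda(X)$ has a density $f_Y$, and $-n^{-1}\log f_Y(ny_n)$ has a finite limit $I(y)$ whenever $y_n\to y\ne0$ in $\mathbb R^d_+$.
- (d) The limit $Q^*=\lim_{s\to\infty}Q(s)/\|Q(s)\|$ exists, and $L^*(Q^*x)>0$ for some $x\in\mathbb R^d_+$.
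- (e) For some $a>0$, the functions $x^{1-a}f_i(x)$ are bounded on bounded subsets of $(0,\infty)$.

Parts (a)–(d) are the hypotheses of Theorem 5.1 of Deo and Murthy (2021). We read their nonvanishing condition as the positivity in (d), which makes their decay rate finite.

**Remark 3.1.** Their theorem also needs some local condition such as (e). Let $X_1$ be exponential and $L(x)=x_1$. Let $X_2\ge0$ be independent of $X_1$, with an exponential tail and a positive density that is continuous except for a singularity of order $|x-1|^{-1/2}$. Then (a)–(d) hold. Their coordinatewise stretch moves the singularity away from $x_2=1$, so their estimator has infinite second moment.

### 3.2. A gradient bound on the log-density

**Assumption 3.2.** On each open orthant, $f$ is either identically zero or positive. In the latter case, put $w_i=\log|x_i|$ and $\psi(w)=-\log\big(f(x)\prod_i|x_i|\big)$. The function $\psi$ is $C^1$ and, for some $a>0$,
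$$\psi(w)\ge c\|w\|^a-C,\qquad (1+|w_i|)\,|\partial_i\psi|\le C(2+|\psi|)\log(2+|\psi|)\quad(i\le d).$$

No scaling limit is required.

**Example 3.1.** Assumption 3.2 holds for multivariate normal, Student and lognormal laws. It holds for independent Weibull, gamma and beta prime (including Lomax) components in any combination, and for Weibull marginals with a Gaussian copula. Appendix B.1 verifies these cases.

We say that $A_u$ has the *orthant property* if for every $x\in A_u$ there are signs $\sigma_i$ such that
$$\{z:f(z)>0,\ \sigma_i(z_i-x_i)>0\text{ for all }i\}\subset A_u.$$

**Example 3.2.** The property holds if $L$ is nondecreasing or nonincreasing in each coordinate, even if $L$ is discontinuous. It also holds if $L$ is convex. Indeed, separating $x$ from $\{L<u\}$ gives an open half-space in $A_u$ with $x$ on its boundary, and this half-space contains an open orthant with vertex $x$.

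### 3.3. Nondegenerate dominating points

**Assumption 3.3.** We have $\log t\asymp\log u$. There are scales $r=r(u)\in(0,\infty)^d$ with $\|\log r\|=O(\log u)$, and a finite set $\mathcal D\subset\mathbb R^d$, with the following properties.

(a) For every neighborhood $\mathcal N$ of $\mathcal D$ there is $\varepsilon>0$ such that $\mathbb P(X\in A_u,\ X/r\notin\mathcal N)\le p^{1+\varepsilon}$ for large $u$.

(b) Each $y^*\in\mathcal D$ has a neighborhood on which, for large $u$,
$$F(ry)=e^{-t\Psi_u(y)}\,\mathbf 1\{G_u(y)\in E_u\}.$$
Here $\Psi_u\to\Psi$ and $G_u\to G$ in $C^2$, the maps $G_u$ take values in $\mathbb R^k$ for some $1\le k\le d$, and:

- $G(y^*)=0$, the matrix $DG(y^*)$ has rank $k$, and $\nabla\Psi(y^*)=DG(y^*)^\top\mu$ for some $\mu\in\mathbb R^k$;
- the restriction of $\Psi$ to the manifold $\{G=0\}$ has positive definite Hessian at $y^*$;
- for a fixed nonempty open cone $E$, we have $E\subset E_u\subset\{\xi:\mu\cdot\xi\ge c\|\xi\|\}$.

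For $E_u=\mathbb R^k_+$, these are the usual conditions of linear independence, strict complementarity and second-order sufficiency. General sets $E_u$ allow nonconvex corners. The relation $\log t\asymp\log u$ is automatic under Assumption 3.1.

## 4. A characterization of the variance attainable by oblivious transformations

A model-agnostic method should not rely on knowing the units or the origin of the inputs. For $\theta=(s,m)\in\Theta=[1,2]^d\times[0,1]^d$, consider
$$X^\theta=sX+m,\qquad L^\theta(x)=L\big((x-m)/s\big).$$
All these models have the same tail probability $p$.

**Definition 4.1.** An *oblivious sampler* draws $Z=T_u(X^\theta,U)$, where $U$ is independent auxiliary randomness, and neither $T_u$ nor the law of $U$ depends on $\theta$. It reports $\mathcal L\,\mathbf 1\{L^\theta(Z)\ge u\}$. The weight $\mathcal L\ge0$ may depend on $\theta$. It must satisfy $\mathbb E[\mathcal L\phi(Z)]=\mathbb E\phi(X^\theta)$ for every $\phi\ge0$ that vanishes off $\{L^\theta\ge u\}$. We write $\mathcal M_T(\theta)$ for the second moment of the reported value.

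The likelihood ratio is such a weight. The definition therefore includes both transformations of Deo and Murthy, with any prescribed hyperparameter $l(u)$. It also includes Algorithm 1, whose second moment we denote by $\mathcal M_g(\theta)$. It excludes samplers tuned by a pilot run.

Define
$$\Gamma_u=\frac1{p^2}\int_{A_u}f(x)^2\prod_{i=1}^d(1+|x_i|)\,dx .$$

**Theorem 4.1 (Optimal oblivious variance).** *Suppose $f(x)\le C(1+\|x\|)^{-d-a}$ for some $a>0$. The following hold for every measurable $L$, with constants depending only on $f$.*

*(a) Every oblivious sampler satisfies $\displaystyle\int_\Theta\frac{p^2}{\mathcal M_T(\theta)}\,d\theta\le\frac C{\Gamma_u}$.*

*(b) For every $\theta\in\Theta$, we have $\mathcal M_g(\theta)\le Cp^2(1+t^{2d}\,\Gamma_u)$. If $f(x)\le Ce^{-\|x\|^a}$, the factor $t^{2d}$ can be replaced by $(\log t)^{2d}$.*

Since $\mathcal M_T\ge p^2$, Markov's inequality gives a direct comparison. If $f(x)\le Ce^{-\|x\|^a}$, then for each $u$ and $\eta\in(0,1)$,
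$$\mathcal M_g(\theta)\le C\eta^{-1}(\log\log 1/p)^{2d}\,\mathcal M_T(\theta)$$
outside a set of $\theta$ of measure $\eta$. This holds even if $T_u$ was designed with full knowledge of $f$ and $L$.

**Corollary 4.1 (Necessary and sufficient condition).** *Under the hypothesis of Theorem 4.1, the following are equivalent:*

1. *some oblivious sampler is logarithmically efficient for a set of $\theta$ of positive measure;*
2. *$\Gamma_u\le p^{-o(1)}$;*
3. *Algorithm 1 is logarithmically efficient for every $\theta$.*

**Example 4.1 (The exponent $d$).** Let $X$ be standard normal and $L(x)=\min_ix_i$. Then $t\sim du^2/2$ and $\Gamma_u\sim(u^2/2)^d$. Every oblivious sampler thus has relative second moment at least $c\eta\,t^d$, outside a set of $\theta$ of measure $\eta$.

**Example 4.2 (Bounded inputs).** If $X$ is uniform on $[0,1]^d$, then $\Gamma_u\ge1/p$. Deo and Murthy note that their method does not suit bounded inputs. In this example no oblivious sampler is logarithmically efficient on a set of $\theta$ of positive measure.

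**Example 4.3 (No rate under Assumption 3.1 alone).** Let $X$ be standard exponential and $u_k=4^k$. Take any $\omega_k\to\infty$ with $\omega_k=o(u_k)$. Set $L(x)=x$, except that for large $k$ we set $L=u_k$ on the interval of length $e^{-\omega_k}$ starting at $u_k-2\omega_k$. Assumption 3.1 holds. The interval carries at least half of $p_{u_k}$, so Cauchy–Schwarz gives $\Gamma_{u_k}\ge e^{\omega_k}/4$. For oblivious samplers, any explicit rate better than $p^{-o(1)}$ therefore requires a further hypothesis.

## 5. Variance reduction properties of Algorithms 1 and 2

### 5.1. Logarithmic and polylogarithmic efficiency of Algorithm 1

We bound the estimator almost surely. A bound $\zeta_1\le Bp$ gives $\mathbb E\zeta_1^j\le B^{j-1}p^j$ for every $j\ge1$. In particular, $B/\varepsilon^2$ samples give relative root mean square error at most $\varepsilon$.

**Theorem 5.1 (Efficiency of the fixed sampler).**

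*(a) Under Assumption 3.1, $\operatorname{ess\,sup}F/g\le p^{1-o(1)}$.*

*(b) Under Assumption 3.2, there is a constant $C$, depending only on $f$, such that every event with the orthant property satisfies*
$$\operatorname{ess\,sup}F/g\le C\,p\,t^d(\log t)^{3d}.$$

*(c) Suppose Assumption 3.2 holds and $L$ is continuous and piecewise affine with finitely many pieces. Let $R=\max(u,\sup\{\|x\|:\psi\le2t\})$. For large $u$,*
$$\operatorname{ess\,sup}F/g\le C\,p\,t^d(\log t)^{3d}\,(R\log R/u)^d.$$

Part (a) extends the conclusion of Deo and Murthy from the second moment to all moments, using a sampler that does not depend on $u$. Part (b) is nonasymptotic and uniform over all monotone or convex losses and all thresholds. Its exponent $d$ is optimal by Example 4.1.

**Remark 5.1.** Bounded inputs can be handled when their range is known. If $X\in(0,1)^d$, replace $X$ by $X/(1-X)$, which preserves the orthant property. Independent beta components become beta prime, and part (b) applies.

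### 5.2. Vanishing relative error of Algorithm 2

Call a window $W$ *regular* if both of the following hold.

- We have $|W|\sup_WF\le2^bp$.
- Whenever $\lambda\ge0$ and $S(\lambda)=\{x\in W:F(x)>\lambda\}$ has positive volume,
$$|\operatorname{conv}S(\lambda)|\le b\,|S(\lambda)|,\qquad|\{x\in W:F(x)\ge\lambda\}|\le b\,|S(\lambda)|.\tag{2}$$

Let $\mathcal R$ be the union of the regular windows. The algorithm does not need to know which windows are regular.

**Theorem 5.2 (Second moment after the pilot).** *There are $b_0$ and $C$, depending only on $d$, such that for all $f,L,u$ and $b\ge b_0$,*
$$\mathbb E\zeta_2^2\le Cb^{6d+2}p^2+2\int_{\mathcal R^c}\frac{F^2}g+e^{-b}\int\frac{F^2}g.$$

**Theorem 5.3 (Vanishing relative error).** *Suppose Assumption 3.3 holds and $\operatorname{ess\,sup}F/g\le p^{1-o(1)}$, as is the case under Theorem 5.1(a) or (b). Run Algorithm 2 with $b=\lceil\log u\,\log\log u\rceil$ and $N=b^{6d+3}$. Then $\hat p$ is unbiased and*
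$$\frac{\operatorname{Var}\hat p}{p^2}=O(1/b)\longrightarrow0 .$$
*Including the pilot, the algorithm uses $(\log\log 1/p)^{6d+3+o(1)}$ evaluations of $L$ and $f$, and $(\log\log 1/p)^{O(1)}$ arithmetic operations.*

If Assumption 3.3 fails, Algorithm 2 still obeys every bound of Theorem 5.1 up to a factor of two, by Proposition 2.1.

**Remark 5.2.** Order $\log\log 1/p$ evaluations are necessary for algorithms that see $L$ only through $\mathbf 1_{A_u}$. Take $X$ standard exponential and $L(x)=x/s$ with $s\in[1,2]$. These models give $\lfloor u\rfloor$ values of $p$ separated by factors of $e$. With its random seed fixed, an algorithm making at most $n$ queries has at most $2^n$ outputs. To achieve relative error $1/3$ with probability $1/2$ on each model, it needs $2^n\ge\lfloor u\rfloor/2\asymp t$.

## 6. Application to piecewise affine losses

Values of linear and integer programs with a random objective vector and a fixed bounded feasible set are continuous and piecewise affine. So are the outputs of ReLU networks. Consider these losses under the elliptical densities
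$$f(x)\propto\exp\Big(-\tfrac12\big(1+(x-m)^\top\Sigma^{-1}(x-m)\big)^{\alpha/2}\Big),\qquad\alpha>0,\quad\Sigma\succ0.\tag{3}$$
The case $\alpha=2$ is Gaussian, and $\alpha<1$ gives tails heavier than exponential.

**Theorem 6.1.** *Let $L$ be continuous, piecewise affine with finitely many pieces, and unbounded above. There is a nonzero polynomial $\mathcal P_L$ in the entries of $\Sigma$ such that the conclusions of Theorem 5.3 hold for (3), for all $m$ and $\alpha$, whenever $\mathcal P_L(\Sigma)\ne0$. If $L$ is convex, they hold for every $\Sigma\succ0$.*

Example 4.1 shows the size of the gain. Each of its models satisfies Assumption 3.3 with $r_i=u$, $G_u(y)=y-s-m/u$ and $E_u=\mathbb R^d_+$. On most of these models an oblivious sampler needs order $(\log 1/p)^d$ samples to reach a fixed relative variance. Algorithm 2 needs only a power of $\log\log 1/p$ on each of them.

## References

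- Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., Zhao, D. (2021). Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.
- Bai, Y., Huang, Z., Lam, H., Zhao, D. (2022). Rare-event simulation for neural network and random forest predictors. *ACM Trans. Model. Comput. Simul.* 32(3).
- Bucklew, J. A., Nitinawarat, S., Wierer, J. (2004). Universal simulation distributions. *IEEE Trans. Inform. Theory* 50.
- Cheng, K., Papaioannou, I., Lu, Z., Zhang, X., Wang, Y. (2023). Rare event estimation with sequential directional importance sampling. *Structural Safety* 100.
- Deo, A., Murthy, K. (2021). Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060; later in *Operations Research*. We use the arXiv numbering.
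- Deo, A., Murthy, K. (2023). Importance sampling for minimization of tail risks: a tutorial. arXiv:2307.04676.
- Geweke, J. (1989). Bayesian inference in econometric models using Monte Carlo integration. *Econometrica* 57.
- Glasserman, P., Juneja, S. (2008). Uniformly efficient importance sampling for the tail distribution of sums of random variables. *Math. Oper. Res.* 33.
- Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.
- Kinnear, H. J., DiazDelaO, F. A. (2026). Niching importance sampling for multi-modal rare-event simulation. arXiv:2604.06417.
- Li, M., Reimann, H., Schorlepp, T., Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.
- Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.
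- Lovász, L., Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Mukherjee, P., Parkinson, D., Liddle, A. R. (2006). A nested sampling algorithm for cosmological model selection. *Astrophys. J.* 638.
- Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43.
- Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Anal.* 1.
- Wang, Q., Katsevich, A., Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

## Appendix A. Proofs of main results

### A.1. Proof of Proposition 2.1

We have $q\ge g/2>0$ almost everywhere. This gives the almost sure bound and $\mathbb E\zeta_1=\mathbb E[\zeta_2\mid q]=p$. Hence
$$\operatorname{Var}\hat p=\mathbb E\operatorname{Var}(\hat p\mid q)\le\mathbb E\zeta_2^2/N,$$
and likewise for Algorithm 1. The pilot has $b(2b+1)^{2d}$ stages, each with $n$ evaluations and at most $n^d$ determinants. Sampling from $q$ and evaluating $q$ take $O(J)$ operations. ∎

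### A.2. Proofs of Theorem 4.1 and Corollary 4.1

Write $\Delta(x)=\prod_i(1+|x_i|)$. Since $f\Delta$ is bounded, $0<\Gamma_u<\infty$.

**Part (a).** Put $\phi=F\Delta$ and $\phi_\theta(z)=\phi((z-m)/s)$. Then $\mathbb E\phi_\theta(X^\theta)=\Gamma_up^2$. Definition 4.1 and Cauchy–Schwarz give
$$(\Gamma_up^2)^2\le\mathcal M_T(\theta)\,\mathbb E\phi_\theta(Z)^2.$$

The densities of all the $X^\theta$ lie below one integrable function $\bar f(x)=C(1+\|x\|)^{-d-a}$. So the law of $Z$ is dominated by
$$\chi(\cdot)=\int\bar f(x)\,\mathbb P\big(T_u(x,U)\in\cdot\big)\,dx.$$
This measure has mass $\int\bar f$ and does not depend on $\theta$. Thus
$$\frac1{\mathcal M_T(\theta)}\le(\Gamma_up^2)^{-2}\int\phi_\theta^2\,d\chi.\tag{4}$$

Fix $z$, and let $\theta$ be uniform on $\Theta$. The coordinates $(z_i-m_i)/s_i$ are independent, and the density of the $i$th one at $x_i$ is
$$\int_1^2s\,\mathbf 1\{0\le z_i-sx_i\le1\}\,ds\le2\min(1,1/|x_i|)\le\frac4{1+|x_i|}.$$
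Therefore $\int_\Theta\phi_\theta(z)^2d\theta\le4^d\int\phi^2/\Delta=4^d\Gamma_up^2$. Integrating (4) over $\Theta$ proves (a).

**Part (b).** By (1), $1/g_1(x)\le C(1+|x|)\log^2(2+|x|)$. A change of variables gives, uniformly in $\theta$,
$$\mathcal M_g(\theta)\le C\int F(x)^2\Delta(x)\log^{2d}(2+\|x\|)\,dx.$$
Take $R=p^{-2/a}$ in the first case and $R=(2t)^{1/a}$ in the second. For $\|x\|>R$ we have $f\Delta\log^{2d}(2+\|x\|)\le Cp$, so this region contributes at most $Cp^2$. The remaining region contributes at most $C\Gamma_up^2\log^{2d}(2+R)$. ∎

**Corollary 4.1.** Part (b) shows that 2 implies 3, and 3 clearly implies 1. If 2 fails, there are $\varepsilon>0$ and $u_n\to\infty$ with $\Gamma_{u_n}\ge p_{u_n}^{-2\varepsilon}$ and $\sum_np_{u_n}^\varepsilon<\infty$. By part (a), the sum of $p^{2-\varepsilon}/\mathcal M_T(\theta)$ along this sequence is integrable over $\Theta$. For almost every $\theta$, it follows that $\mathcal M_T(\theta)\ge p^{2-\varepsilon}$ eventually along the sequence. So 1 fails. ∎

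### A.3. Proof of Theorem 5.1

**Part (a).** Put $\tau=\min_i\Lambda_i(u^{1/\rho})$, so that $\|Q(\tau)\|=u^{1/\rho}$ for large $u$. We use Lemma 3.2 and Theorem 4.1 of Deo and Murthy (2021). Under Assumption 3.1, they state that $I$ is continuous and positively homogeneous of degree one, that $I(y)\ge\|y\|$, and that
$$t=\tau\,(I^*+o(1)),\qquad I^*=\inf\{I(y):y\ge0,\ L^*(Q^*y^{1/\alpha})\ge1\}.$$
The limit $L^*$ is continuous and homogeneous of degree $\rho$. Together with (d), this gives $0<I^*<\infty$.

*Step 1: the hazard rates.* Let $\lambda_i=\Lambda_i'=f_ie^{\Lambda_i}$. By (e) and (1), $\lambda_i/g_1$ is bounded on bounded subsets of $(0,\infty)$. For large $x$, the rate $\lambda_i(x)$ is bounded if $\Lambda_i$ is concave, and is at most $\Lambda_i(2x)/x$ if $\Lambda_i$ is convex. Regular variation then gives $\lambda_i/g_1\le C(1+\Lambda_i)^C$ on $(0,\infty)$.

By a change of variables, $f(x)=f_Y(\Lambda(x))\prod_i\lambda_i(x_i)$ almost everywhere. Hence, for almost every $x\in\mathbb R^d_+$,
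$$f(x)/g(x)\le C(1+\|y\|)^Cf_Y(y),\qquad y=\Lambda(x).\tag{5}$$

*Step 2: the location of the event.* We claim that $I(\Lambda(x))\ge\tau(I^*-o(1))$ uniformly on $A_u\cap\operatorname{supp}X$. Suppose not. Since $I(y)\ge\|y\|$, there are $u_n\to\infty$ and $x_n\in A_{u_n}\cap\mathbb R^d_+$ with $\Lambda(x_n)/\tau_n\to\eta$ and $I(\eta)<I^*$.

Each $Q_i$ is monotone and regularly varying with index $1/\alpha_i$, so $x_{n,i}/Q_i(\tau_n)\to\eta_i^{1/\alpha_i}$. When $\eta_i=0$, this follows because $0\le x_{n,i}\le Q_i(\delta\tau_n)$ eventually, for each $\delta>0$. Thus $x_n/u_n^{1/\rho}\to Q^*\eta^{1/\alpha}$. Assumption 3.1(a) gives $L^*(Q^*\eta^{1/\alpha})\ge1$, which contradicts $I(\eta)<I^*$.

*Step 3: conclusion.* Assumption 3.1(c) and compactness of the unit sphere give $\log f_Y(y)=-I(y)+o(\|y\|)$ as $\|y\|\to\infty$. By (5) and Step 2, $F/g\le\exp(-\tau(I^*-o(1)))=p^{1-o(1)}$ almost everywhere.

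**Part (b).** Fix $x\in A_u$ with $f(x)>0$ and no zero coordinate. On its orthant use the coordinates $v$ of (1), so that $w=\sinh v$. In these coordinates $X$ has density $e^{-\psi}\prod_i\cosh v_i$, and
$$\frac{f(x)}{g(x)}=e^{-\psi}\prod_i2\pi(1+v_i^2)\cosh v_i.\tag{6}$$
By the first bound in Assumption 3.2, $\psi$ is bounded below and the product in (6) is at most polynomial in $2+|\psi|$. So $f/g\le Ce^{-\psi/2}$, which is at most $Cp$ when $\psi>2t$.

Now suppose $\psi\le2t$ at $x$. Then $\|v\|\le C\log t$. Since $\cosh v_i\le1+|w_i|$, we have $|\partial\psi/\partial v_i|\le Ct\log t$ wherever $\psi\le2t+1$.

Let $B$ be the cube around $v$ of radius $\varepsilon=c/(t\log t)$, with $c$ small. On $B$, the function $\psi$ changes by at most $1$, and each $\cosh v_i$ changes by at most a factor of $e$. Let $\vartheta$ be the volume of the part of $B$ that corresponds to points of $A_u$. Then $p\ge c\,\vartheta\,e^{-\psi}\prod_i\cosh v_i$, and (6) yields
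$$f(x)/g(x)\le Cp\,(\log t)^{2d}/\vartheta.\tag{7}$$
The orthant property gives $\vartheta\ge\varepsilon^d$, which proves (b).

**Part (c).** Only the lower bound on $\vartheta$ changes. Let $u\ge3$ exceed twice the absolute value of every constant term among the affine pieces of $L$. The function $h(s)=L(e^sx)$ satisfies $h'\ge h-u/2$ almost everywhere, and $h(0)\ge u$. So $x'=e^{\varepsilon/2}x$ satisfies $L(x')\ge u+\varepsilon u/4$. Also $\|x'\|\le2R$, and the $v$-coordinates of $x'$ are within $\varepsilon/2$ of those of $x$.

The derivative of $\exp(\sinh v_i)$ is at most $CR\log R$ wherever the function is at most $3R$. Put $\delta=c'\varepsilon u/(R\log R)$. For small $c'$, every point whose $v$-coordinates are within $\delta$ of those of $x'$ corresponds to a point of $B$, and lies within distance $Cc'\varepsilon u$ of $x'$. Since $L$ is Lipschitz, these points belong to $A_u$ once $c'$ is small enough. Thus $\vartheta\ge\delta^d$, and (7) proves (c). ∎

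### A.4. Proof of Theorem 5.2

Fix a regular window $W$, and write $K_k=K_{W,k}$. Put
$$\beta=d!\,b\,(2b^2)^d,\qquad\lambda_k=\inf\{\lambda\ge0:|S(\lambda)|\le\nu_k\},\qquad S_k=S(\lambda_k).$$
The sets $S_k$ are deterministic and decreasing. Continuity of measure gives
$$|S_k|\le\nu_k\le|\{x\in W:F(x)\ge\lambda_k\}|.$$
By (2), either $|S_k|=0$ or $|S_k|\ge\nu_k/b$.

**Lemma A.1.** *For $b\ge b_0$, with probability at least $1-e^{-cb^2}$, every $k\le b$ with $|S_k|>0$ satisfies*
$$S_k\subset K_k,\qquad|K_k|\le\beta\nu_k.\tag{8}$$

*Proof.* Statement (8) holds for $k=0$. Suppose $|S_k|>0$, and condition on a history for which (8) holds at $k-1$. Each new point falls in $S_k$ with probability
$$\pi_k=|S_k|/|K_{k-1}|\ge1/(2b\beta)=c\,b^{-2d-2}.$$
Since $S_k$ is a superlevel set of $F\mathbf 1_W$, the sample points in $S_k$ form an initial segment $x_1,\dots,x_{j_0}$ of the ordering.

*Step 1: these points span a large volume.* If $j_0\ge1$ and $D_{j_0}>0$, let $K'=x_1+M_{j_0}[-1,1]^d$. By Cramer's rule and maximality of the determinant, $K'$ contains $x_1,\dots,x_{j_0}$. Otherwise let $K'$ be the affine span of these points, which is a null set and may be empty.

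In both cases $S_k\setminus K'$ contains no sample point. Moreover, $K'$ is determined by an ordered tuple of sample points: $d+1$ of them in the first case, and at most $d$ in the second.

Fix a tuple of original sample indices and condition on those points. If the set they determine has volume at most $|S_k|/2$, the other points all miss its complement in $S_k$ with probability at most $(1-\pi_k/2)^{n-d-1}$. A union bound over tuples gives
$$\mathbb P\big(|K'|\le|S_k|/2\big)\le(d+2)\,n^{d+1}(1-\pi_k/2)^{n-d-1}\le e^{-cb^2}.$$
Outside this event, $D_{j_0}>2^{-d-1}|S_k|$.

*Step 2: the enlarged body contains $S_k$.* Every simplex with vertices in $S_k$ has volume at most $|\operatorname{conv}S_k|\le b|S_k|$. Hence $D_{j_0}\le d!\,b\,\nu_k$, and the algorithm selects some $j\ge j_0$.

By the same volume bound and Cramer's rule, every $x\in S_k$ can be written as $x_1+M_{j_0}z$ with $\|z\|\le2^{d+1}d!\,b$. By maximality of $D_j$, each column of $M_{j_0}$ lies in $M_j[-1,1]^d$. So $x=x_1+M_jz'$ with
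$$\|z'\|\le d\,2^{d+1}d!\,b\le b^2$$
for $b\ge b_0$. Thus $S_k\subset K_k$. Also $|K_k|=(2b^2)^dD_j\le\beta\nu_k$.

A union bound over $k\le b$ completes the proof, after decreasing $c$. ∎

*Proof of Theorem 5.2.* Suppose the conclusion of the lemma holds for $W$. Write $\|\phi\|_*^2=\int\phi^2/q$. Given $\lambda\ge0$ with $|S(\lambda)|>0$, let $k\le b$ be the largest index with $|S(\lambda)|\le\nu_k$. Then
$$S(\lambda)\subset S_k\subset K_k,\qquad\nu_k\le2|S(\lambda)|+\nu_b.$$
On $K_k$ we have $q\ge1/(2J\beta\nu_k)$. Therefore
$$\|\mathbf 1_{S(\lambda)}\|_*\le\sqrt{2J\beta}\;\nu_k\le\sqrt{2J\beta}\,\big(2|S(\lambda)|+\nu_b\big).$$

Apply Minkowski's inequality to $F\mathbf 1_W=\int_0^{\sup_WF}\mathbf 1_{S(\lambda)}\,d\lambda$. Since $\int_0^\infty|S(\lambda)|\,d\lambda\le p$ and $\nu_b\sup_WF\le p$, we obtain
$$\int_W\frac{F^2}q\le18J\beta p^2\le Cb^{4d+2}p^2.$$

For $b\ge b_0$, the conclusion of the lemma holds for all regular windows at once with probability at least $1-e^{-b}/2$. On that event, sum the last bound over the at most $(2b+1)^{2d}$ regular windows, and use $q\ge g/2$ on $\mathcal R^c$. On the complementary event, use $q\ge g/2$ everywhere. Since $\mathbb E\zeta_2^2=\mathbb E\int F^2/q$, the theorem follows. ∎

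### A.5. Proof of Theorem 5.3

Fix $y^*\in\mathcal D$. We show that a regular window surrounds $ry^*$. All statements below are for large $u$.

**Step 1: local growth.** Let $\Pi_0$ be the orthogonal projection onto $\ker DG(y^*)$. Use the coordinates
$$(\xi,z)=\big(G_u(y),\ \Pi_0(y-y^*)\big).$$
These maps converge in $C^2$ to a map with invertible derivative at $y^*$. By the inverse function theorem, their local inverses are defined on a fixed box around the origin and also converge in $C^2$.

In the limiting coordinates, $\nabla_\xi\Psi(0)=\mu$, $\nabla_z\Psi(0)=0$, and $\nabla_z^2\Psi(0)$ is positive definite. After shrinking the box, the functions $z\mapsto\Psi_u(0,z)$ are uniformly strongly convex. Let $z_u\to0$ be their minimizers and $m_u$ their minimum values.

Shrinking the box further makes $\nabla_\xi\Psi_u$ as close to $\mu$ as we wish. Since $\mu\cdot\xi\ge c\|\xi\|$ on $E_u$, we get
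$$\Psi_u(\xi,z)-m_u\asymp\|\xi\|+\|z-z_u\|^2\qquad\text{for }\xi\in E_u,\tag{9}$$
uniformly in $u$. Let $y_u\to y^*$ be the point with coordinates $(0,z_u)$.

**Step 2: choice of the window.** Fix a small $\delta>0$. Choose $h_i$ with $2^{h_i}\in(\delta r_i/2,\delta r_i]$, and let $j_i$ be the integer nearest to $r_iy_i^*2^{-h_i}$. Then $|j_i|=O(1)$ and $|h_i|=O(\log u)=o(b)$, so these integers define a window $W$.

The set $W/r$ contains the cube of radius $\delta/4$ around $y^*$ and lies in the cube of radius $3\delta/2$. Take $\delta$ small enough that Step 1 applies throughout $W/r$.

**Step 3: the window is regular.** Write $\lambda=e^{-t(m_u+\eta)}$. By (9), $S(\lambda)$ is empty when $\eta\le0$.

Fix a small $\eta_0\in(0,1)$, and let $0<\eta\le\eta_0$. By (9), $S(\lambda)/r$ contains all points with $\xi\in E$, $\|\xi\|\le c\eta$ and $\|z-z_u\|^2\le c\eta$. Hence
$$|S(\lambda)|\ge c\,\eta^{(d+k)/2}|W|.\tag{10}$$

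Conversely, suppose $y\in W/r$ and $F(ry)\ge\lambda$. Then (9) gives $\|G_u(y)\|\le C\eta$ and $\|y-y_u\|\le C\sqrt\eta$. Since $G_u(y_u)=0$, Taylor's theorem places $y$ in the set
$$\{y:\|y-y_u\|\le C\sqrt\eta,\ \ \|DG_u(y_u)(y-y_u)\|\le C\eta\}.$$
This set is convex. Its volume is at most $C\eta^{(d+k)/2}$, because $DG_u(y_u)$ converges to a matrix of rank $k$. Together with (10), this proves (2) with a constant in place of $b$.

If $\eta>\eta_0$ or $\lambda=0$, then (10) gives $|S(\lambda)|\ge c|W|$, and (2) again holds with a constant.

Finally, (10) with $\eta=1/t$ gives $p\ge c\,t^{-d}|W|e^{-tm_u}$. Since $\sup_WF\le e^{-tm_u}$ and $b/\log t\to\infty$,
$$|W|\sup_WF\le Ct^dp\le2^bp.\tag{11}$$
As $b\to\infty$, the window $W$ is regular.

**Step 4: the remainder terms.** Let $\mathcal R_0\subset\mathcal R$ be the union of these windows over $y^*\in\mathcal D$. The set $\mathcal R_0/r$ contains a fixed neighborhood of $\mathcal D$. By Assumption 3.3(a),
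$$\int_{\mathcal R_0^c}\frac{F^2}g\le p^{1-o(1)}\,p^{1+\varepsilon}\le p^2.$$

For each of these windows, $t$, $\sup_W1/g$ and $1/|W|$ are all at most $u^C$. So (11) gives $\int F^2/g\le u^Cp^2$. Since $e^{-b}u^C\to0$, Theorem 5.2 yields $\mathbb E\zeta_2^2\le Cb^{6d+2}p^2$.

Proposition 2.1 now gives the variance bound. It also gives the cost, because $4d+5\le6d+3$ and $b=(\log t)^{1+o(1)}$. ∎

## Appendix B. Verification of the examples and proof of the application

### B.1. Densities satisfying Assumption 3.2

Additive constants in $\psi$ are omitted.

For the densities (3), we have $\psi+C\asymp1+\|x\|^\alpha+\|w\|$ and $|\partial_i\psi|\le1+C|x_i|(1+\|x\|)^{\alpha-1}$. The required bound follows from $(1+|w_i|)|x_i|\le C(1+\|x\|)\log(2+\|x\|)$.

For the Student law with $\nu$ degrees of freedom, $\psi=(\nu+d)\max(0,w_1,\dots,w_d)-\sum_iw_i+O(1)$, and $\nabla\psi$ is bounded. For the lognormal law, $\psi$ is a positive definite quadratic.

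For independent Weibull, gamma and beta prime components, $\psi$ is a sum of terms
$$e^{\alpha w}-\alpha w,\qquad e^w-\alpha w,\qquad(\alpha+\alpha')\log(1+e^w)-\alpha w.$$
Each term satisfies both bounds and is bounded below, so the sum satisfies them too.

For Weibull marginals with a Gaussian copula of correlation matrix $\Sigma$, let $z_i=\Phi^{-1}(1-\exp(-e^{\alpha_iw_i}))$, where $\Phi$ is the normal distribution function. Then
$$\psi=\tfrac12z^\top\Sigma^{-1}z-\sum_i\log z_i',\qquad(\log z_i')'=\alpha_i-\alpha_ie^{\alpha_iw_i}+z_iz_i'.$$
By Mills' ratio, $z_i^2\asymp e^{\alpha_iw_i}$ and $z_i'\asymp z_i$ as $w_i\to\infty$. Likewise $z_i^2\asymp|w_i|$ and $z_i'\asymp1/|z_i|$ as $w_i\to-\infty$. Hence $\psi+C\asymp1+\|z\|^2$, and both bounds follow.

### B.2. Proof of Theorem 6.1

A continuous piecewise affine function on $\mathbb R^d$ is a finite maximum of finite minima of its affine pieces (Ovchinnikov 2002). Write
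$$L(x)=\max_j\min_{i\in I_j}(\ell_i\cdot x+\gamma_i),\qquad P_j=\{y:\ell_i\cdot y\ge1\text{ for }i\in I_j\},\qquad P=\bigcup_jP_j.$$

**Step 1: concentration.** Put $\delta_u=\max_i|\gamma_i|/u$. For large $u$,
$$(1+\delta_u)P\subset A_u/u\subset(1-\delta_u)P.$$
The set $P$ is closed and excludes the origin. It is nonempty because $L$ is unbounded above. Also $(1+\varepsilon)P\subset\operatorname{int}P$ for every $\varepsilon>0$.

Let $\Psi^0(y)=\frac12(y^\top\Sigma^{-1}y)^{\alpha/2}$. The functions $-u^{-\alpha}\log f(uy)$ converge to $\Psi^0$ locally uniformly, and locally in $C^2$ away from the origin. They exceed $c\|y\|^\alpha$ for large $\|y\|$. Laplace's method therefore gives $t\sim u^\alpha\min_P\Psi^0$.

Let $\mathcal D$ be the set of minimizers of $\Psi^0$ on $P$. It is finite, since each convex set $P_j$ contains at most one of them. On the part of $P$ outside any open neighborhood of $\mathcal D$, the infimum of $\Psi^0$ is strictly larger than $\min_P\Psi^0$. So Assumption 3.3(a) holds with $r_i=u$.

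Theorem 5.1(c) applies with $R=O(u)$ and gives $\operatorname{ess\,sup}F/g\le p^{1-o(1)}$. It remains to check Assumption 3.3(b), with $\Psi_u(y)=-t^{-1}\log f(uy)$ and $\Psi=\Psi^0/\min_P\Psi^0$.

**Step 2: the event near a dominating point.** Fix $y^*\in\mathcal D$, and define
$$\mathcal I=\{i:\ell_i\cdot y^*=1\},\qquad H=\{y:\ell_i\cdot y=1\text{ for }i\in\mathcal I\},\qquad\mathcal U=\operatorname{span}\{\ell_i:i\in\mathcal I\}.$$
The set $\mathcal I$ is nonempty, because a minimizer cannot be interior to $P$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.

For $y$ in a fixed neighborhood of $y^*$ and large $u$, we have $uy\in A_u$ exactly when $u\Pi(y-y^*)\in O$, where
$$O=\bigcup_{j:\,y^*\in P_j}O_j,\qquad O_j=\{\xi\in\mathcal U:\ell_i\cdot\xi\ge-\gamma_i\text{ for }i\in I_j\cap\mathcal I\}.$$
Each $O_j$ contains large multiples of $\Pi y^*$, so it is nonempty. By the Minkowski–Weyl theorem, $O_j=\operatorname{conv}V_j+\operatorname{cone}R_j$ for finite sets $V_j\subset\mathcal U$ and $R_j\subset\mathcal U\setminus\{0\}$. Fix these sets once for each pair $(\mathcal I,j)$, independently of $\Sigma$.

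Near $y^*$, the flat $H$ lies in $P$. So $y^*$ minimizes $y^\top\Sigma^{-1}y$ on $H$, and $\kappa=\Sigma^{-1}y^*$ belongs to $\mathcal U$. If $y^*\in P_j$ and $e\in R_j$, then $y^*+\varepsilon e\in P_j$ for small $\varepsilon>0$. Hence $\kappa\cdot e\ge0$.

**Step 3: the exceptional matrices.** We require $\kappa\cdot e\ne0$ for every $e\in\bigcup_jR_j$, and for every nonzero difference $e$ of two points of $\bigcup_jV_j$. For fixed $\mathcal I$, the minimizer on $H$ is a rational function of $\Sigma$, and so is $\kappa\cdot e$.

This rational function is not identically zero. To see this, choose $y\in H$ and $\kappa'\in\mathcal U$ with $\kappa'\cdot y>0$ and $\kappa'\cdot e\ne0$. The matrix
$$\Sigma^{-1}=\frac{\kappa'\kappa'^\top}{\kappa'\cdot y}+\mathrm{Id}-\frac{yy^\top}{y\cdot y}$$
is positive definite and maps $y$ to $\kappa'$. For this $\Sigma$, the minimizer on $H$ is $y$, and $\kappa=\kappa'$.

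Let $\mathcal P_L$ be the product of the numerators of these rational functions. The product runs over all nonempty $\mathcal I$ with $H\ne\emptyset$, and over the finitely many associated vectors $e$.

**Step 4: nondegeneracy.** Suppose $\mathcal P_L(\Sigma)\ne0$, and consider only those $j$ with $y^*\in P_j$. Then $\kappa\cdot e>0$ on each $R_j$, and $\xi\mapsto\kappa\cdot\xi$ has a unique minimizer $\xi^*$ on $\bigcup_jV_j$.

Write $\xi\in O_j$ as $\sum_va_vv+\sum_ea_ee$, with nonnegative coefficients and $\sum_va_v=1$. Then
$$\kappa\cdot(\xi-\xi^*)\ge c\Big(\sum_va_v\|v-\xi^*\|+\sum_ea_e\|e\|\Big)\ge c\|\xi-\xi^*\|.\tag{12}$$

Identify $\mathcal U$ isometrically with $\mathbb R^k$, and set
$$G_u(y)=\Pi(y-y^*)-\xi^*/u,\qquad E_u=(O-\xi^*)/u.$$
The multiplier $\mu$ is a positive multiple of $\kappa$, so (12) gives the outer inclusion for $E_u$. The inner inclusion holds with the open cone $E=\{\xi\in\mathcal U:\ell_i\cdot\xi>0\text{ for }i\in\mathcal I\}$, which contains $\Pi y^*$.

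On $H=\{G=0\}$, the function $\Psi$ is a positive power of a strictly convex quadratic, up to a constant factor. That quadratic has a positive minimum at $y^*$, so the Hessian of $\Psi|_H$ there is positive definite. This proves Assumption 3.3(b).

If $L$ is convex, take every $I_j$ to be a singleton. For each $i\in\mathcal I$, the point $y^*$ minimizes the quadratic form on $\{\ell_i\cdot y\ge1\}$, so $\ell_i=\kappa/(\kappa\cdot y^*)$. Thus $O$ is a half-line in the direction $\kappa$. Inequality (12) holds at its endpoint for every $\Sigma$, and the rest of Step 4 is unchanged. ∎
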